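\documentclass[letterpaper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage[hidelinks]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{observation}[theorem]{Observation}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\eps}{\varepsilon}
\newcommand{\E}{\mathbf{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\sB}{\mathcal{B}}
\newcommand{\sC}{\mathcal{C}}
\newcommand{\sQ}{\mathcal{Q}}
\newcommand{\loss}{\operatorname{loss}}
\newcommand{\LP}{\mathrm{LP}}
\newcommand{\cllp}{\textsc{FairRangeLP}}

\title{Optimal Rounding for Fair Range Clustering\\ with Individual Service Guarantees}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
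In fair range clustering we open $k$ centers, and the number taken from each demographic group has to lie in a given interval. We ask how much an \emph{individual} client must lose when a fractional solution $y$ is rounded. We prove that there is always a distribution over sets $C$ of exactly $k$ centers, with marginals exactly $y$, such that for every client $v$ and every radius $r$,
\[
\Pr[d(v,C)\le 3r]\ \ge\ \min\Big\{1,\sum_{u:\,d(v,u)\le r}y_u\Big\}.
\]
The factor $3$ is optimal. Thus one distribution meets all ranges in expectation and loses a factor of at most $3$ for every client and every $\ell_p$-objective. It can be computed in polynomial time if one additional center is allowed. If every group is promised a sufficiently large constant number of centers, we can instead open exactly $k$ centers and meet all ranges in every outcome, in polynomial time, losing only $\eps$ in the probabilities.

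Already for a single group, this shows that the integrality gaps of chance $k$-coverage and of priority $k$-supplier with outliers are exactly $3$. The previous factors for these problems were $9$ and $1+3\sqrt3$.
\end{abstract}

\section{Introduction}

A clustering affects people in two ways: the centers represent them, and the centers serve them. To address the first, Kleindessner, Awasthi and Morgenstern~\cite{KAM} prescribed the number of centers from each group. Hotegni, Mahabadi and Vakilian~\cite{HMV} studied the version with an interval for each group, called \emph{fair range clustering}. They showed that for each $p\ge1$, its natural LP can be rounded with a constant factor loss in the $\ell_p$-objective.

An $\ell_p$-objective says little about the second concern. Suppose that the centers are clinics. One patient may need a clinic within one mile while another can travel ten, and it may be impossible to accommodate everybody. We would then like to satisfy as many individual requirements as possible, or to promise each patient a given chance of being satisfied. These are the \emph{priority $k$-supplier problem with outliers}~\cite{BCCN} and the \emph{chance $k$-coverage problem}~\cite{HLPST}.

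Both problems contain $k$-supplier, so we must allow the radii to be stretched by a factor of at least $3$~\cite{HS}. A stretch of $3$ is known to suffice when all radii are equal, and when all probabilities are equal~\cite{HLPST}. In these cases one can select clients with disjoint balls, either by probability or by radius, and let every other client rely on a selected one. In general the two orders disagree. Known algorithms then let a client rely on a second client, which relies on a third, and the distances add up. This gives a stretch of $9$ for chance $k$-coverage~\cite{HLPST}. For priority $k$-supplier with outliers it gives $9$~\cite{BCCN}, later improved to $1+3\sqrt3\approx6.196$~\cite{CS}. To our knowledge these are the best published bounds, even with no range constraints. We show that the accumulation is unnecessary.

\paragraph{Our contributions.}
Let $(P,d)$ be a finite metric space with clients $D\subseteq P$ and facilities $F=F_1\uplus\dots\uplus F_\ell\subseteq P$. Let $k$ and the range parameters $\alpha_i\le\beta_i$ be integers. For a vector $y$ we write $y(X)=\sum_{u\in X}y_u$. The opening constraints of the standard relaxation are
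\begin{equation}
y\in[0,1]^F,\qquad y(F)=k,\qquad \alpha_i\le y(F_i)\le\beta_i\quad\forall i\in[\ell].
\tag{\cllp}
\end{equation}
Let $\sB(v,r):=\{u\in F: d(v,u)\le r\}$ and $c_y(v,r):=\min\{1,y(\sB(v,r))\}$. A random solution with marginals $y$ serves $v$ within distance $r$ with probability at most $c_y(v,r)$. Our main result attains all of these bounds together, at three times the radius.

\begin{theorem}\label{thm:main}
For every rational solution $y$ of \cllp{}, there is a distribution over sets $C\subseteq F$ of size exactly $k$ such that
\begin{enumerate}[label=(\roman*)]
\item $\Pr[u\in C]=y_u$ for every $u\in F$, and
\item $\Pr[d(v,C)\le3r]\ge c_y(v,r)$ for every $v\in D$ and every $r\ge0$.
\end{enumerate}
Moreover, a deterministic polynomial time algorithm outputs an explicit distribution over pairs $(C,Z)$ of subsets of $F$ with $|C|=k$ and $|Z|\le1$, such that $C$ satisfies (i) and $C\cup Z$ satisfies (ii).
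\end{theorem}

By (i), $C$ meets the ranges in expectation. This remains true if the groups overlap, a setting in which meeting them in every outcome is NP-hard~\cite{TOG}. For disjoint groups we can meet them in every outcome once the lower bounds exceed a constant. The number of groups is arbitrary, and the ranges may be single values.

\begin{theorem}\label{thm:ranges}
For every rational $\eps\in(0,1)$ there is $\alpha(\eps)=O(\eps^{-3}\log^2(2/\eps))$ with the following property. Suppose $\alpha_i\ge\alpha(\eps)$ for all $i$. Given a rational solution $y$ of \cllp{}, a randomized polynomial time algorithm outputs a set $C$ that always satisfies $|C|=k$ and $|C\cap F_i|\in[\alpha_i,\beta_i]$ for all $i$, and
\[
\Pr[d(v,C)\le3r]\ge c_y(v,r)-\eps\qquad\forall v\in D,\ r\ge0.
\]
\end{theorem}

In neither theorem can $3$ be replaced by a smaller constant (Observation~\ref{obs:tight}). We state three consequences, which are proved in Appendix~\ref{sec:corollaries}.

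\begin{corollary}[All service costs]\label{cor:costs}
Let $0\le x_{vu}\le y_u$ and $\sum_u x_{vu}=1$ for all $v\in D$. The distribution over sets of size $k$ in Theorem~\ref{thm:main} satisfies $\E[\varphi(d(v,C)/3)]\le\sum_u x_{vu}\,\varphi(d(v,u))$ for every client $v$ and every nondecreasing function $\varphi$. In particular, $\E[d(v,C)^p]\le3^p\sum_u x_{vu}\,d(v,u)^p$ for all $v$ and all $p\ge1$ at once.
\end{corollary}

\begin{corollary}[Chance $k$-coverage]\label{cor:chance}
Let each client have a radius $r_v$ and a rational probability $p_v$. Suppose that some $y\in[0,1]^F$ with $y(F)=k$ has $c_y(v,r_v)\ge p_v$ for all $v$. Then some distribution over sets of $k$ centers serves each $v$ within $3r_v$ with probability at least $p_v$. In polynomial time we can achieve this with at most $k+1$ centers, or achieve the probabilities $(1-\eps)p_v$ with $k$ centers for any fixed $\eps>0$.
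\end{corollary}

In priority $k$-supplier with outliers, we are given radii $r_v>0$ and an integer $t$. We seek the least $\rho^*$ such that some $k$ centers serve $t$ clients $v$ within $\rho^*r_v$.

\begin{corollary}[Priorities and outliers]\label{cor:priority}
The natural LP of this problem has integrality gap exactly $3$, so $\rho^*$ can be estimated within a factor of $3$ in polynomial time. For fixed $\eps>0$, we can serve the following numbers of clients within $3\rho^*r_v$ in polynomial time:
\begin{enumerate}[label=(\alph*)]
\item $t$ clients with at most $k+1$ centers, or $(1-\eps)t$ clients with $k$ centers;
\item in the version with range constraints, $t-\eps|D|$ clients in expectation, with $k$ centers that meet all ranges, provided that $\ell$ is constant or $\alpha_i\ge\alpha(\eps)$ for all $i$.
\end{enumerate}
\end{corollary}

Our proof of Theorem~\ref{thm:main} never sorts clients by probability. By duality, the probabilities become penalties and the marginals become facility prices. We then build a dual solution greedily in order of radius. Every maximal conflict-free set of fully paid facilities is a good solution, except that it may have the wrong size. Finally, we connect a large such set to a small one by a sequence of good solutions whose size never drops by more than one. Section~\ref{sec:description} sets up the dual solution and Section~\ref{sec:rounding} constructs the sequence.

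\paragraph{Other related work.}
Our argument builds on several earlier ideas. Opening a maximal conflict-free set of paid facilities is due to Jain and Vazirani~\cite{JV}, and capping the dual variables by penalties to Charikar et al.~\cite{CKMN}. Processing clients by radius goes back to Plesn\'ik~\cite{Ple}. The closest precedent is the work of Archer, Rajagopalan and Shmoys~\cite{ARS}. They vary the facility price continuously to open exactly $k$ centers, and so bound the integrality gap of $k$-median by $3$ in exponential time. Ahmadian et al.~\cite{ANSW} move between nearby dual solutions one facility at a time, and Cohen-Addad et al.~\cite{CGLSS} use unpaid facilities to move between solutions.

Theorem~\ref{thm:ranges} adapts the iterative randomized rounding of Byrka et al.~\cite{BGH} and its potential function. Their basic process controls the number of centers only in expectation. We add a preliminary sample that bounds the effect of each step, which makes all group counts concentrate.

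For the sum of distances alone, much more is known. A recent preprint gives the optimal ratio $1+2/e+\eps$ for $k$-median~\cite{OAI}. Range constraints reduce to a matroid constraint (see~\cite{HMV}), under which the ratio $7.081+\eps$ is known in polynomial time~\cite{KLS}, and $1+2/e+\eps$ in time fixed-parameter tractable in $k$~\cite{Ina}. Client-specific radii also underlie individually fair clustering~\cite{JKL,MV}.

\begin{remark}\label{rem:scope}
Our results have two limits. First, our construction of the lossless distribution with exactly $k$ centers takes exponential time. The polynomial time versions give up either one center or an $\eps$ in the probabilities. Second, when there are many groups with small lower bounds, we obtain the factor $3$ only with the ranges met in expectation. In particular, we do not improve the approximation ratio of matroid median.
\end{remark}

\section{Description of Our Algorithm}\label{sec:description}

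Fix a rational solution $y$ of \cllp{} and let $m=|F|$. In this section we remove first the metric and then the randomness from the problem, and we construct the dual solution that guides the rounding.

\subsection{Reducing to an ordered set system}

A \emph{request} is a pair $(v,r)$ with $v\in D$ and $r\in\{d(v,u):u\in F\}$. Number the requests $(v_1,r_1),\dots,(v_N,r_N)$ so that $r_1\le\dots\le r_N$, and identify each with its index. For $q\in[N]$ define
\[
B_q:=\sB(v_q,r_q),\qquad c_q:=\min\{1,y(B_q)\},\qquad
A_q:=\bigcup\{B_s: s\le q,\ B_s\cap B_q\ne\emptyset\}.
\]
Note that $B_q\subseteq A_q$. We say that a set of facilities \emph{serves} $q$ if it intersects $A_q$. The following is our only use of the triangle inequality.

\begin{observation}\label{obs:metric}
If $X$ serves $q$, then $d(v_q,X)\le3r_q$.
\end{observation}
\begin{proof}
There are $s\le q$, $u\in B_s\cap B_q$ and $u'\in B_s\cap X$. So $d(v_q,u')\le d(v_q,u)+d(u,v_s)+d(v_s,u')\le r_q+2r_s\le3r_q$.
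\end{proof}

Every nonempty ball $\sB(v,r)$ equals $B_q$ for a request with $v_q=v$ and $r_q\le r$. Hence it is enough to serve each request $q$ with probability at least $c_q$.

\subsection{Reducing to a weighted instance}

A \emph{weighted instance} consists of opening costs $f\in\mathbb{Q}^F$, which may be negative, and penalties $w\in\mathbb{Q}_{\ge0}^N$. Define
\[
\loss(X):=\sum_{q:\,X\cap A_q=\emptyset}w_q,\qquad
\LP(f,w):=\sum_{u\in F}f_uy_u+\sum_{q\in[N]}w_q(1-c_q).
\]
For $e\in\{0,1\}$, an \emph{$e$-candidate} is a pair $(C,Z)$ of subsets of $F$ with $|C|=k$ and $|Z|\le e$. It is \emph{good} for $(f,w)$ if
\begin{equation}\label{eq:good}
f(C)+\loss(C\cup Z)<\LP(f,w)+1.
\end{equation}
The next lemma is a standard use of duality and the ellipsoid method, as in~\cite{CV}. Its proof is in Appendix~\ref{sec:omitted}.

\begin{lemma}\label{lem:duality}
Suppose that every weighted instance has a good $e$-candidate. Then there is a distribution over $e$-candidates such that $\Pr[u\in C]=y_u$ for all $u$, and $C\cup Z$ serves each request $q$ with probability at least $c_q$. If good $e$-candidates can be found in polynomial time, then so can the distribution.
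\end{lemma}

\subsection{Constructing a structured dual solution}

Fix a weighted instance. For a parameter $\lambda\in\mathbb{Q}$, the \emph{price} of facility $u$ is $\pi_u^\lambda:=\max\{0,f_u+\lambda\}$. We give the requests \emph{budgets} in order, each as large as the prices and its penalty allow:
\begin{equation}\label{eq:budget}
b_q^\lambda:=\min\Big\{w_q,\ \min_{u\in B_q}\Big(\pi_u^\lambda-\sum_{s<q:\,u\in B_s}b_s^\lambda\Big)\Big\},\qquad q=1,\dots,N.
\end{equation}
The \emph{supporters} of $u$ are the requests in $S_u^\lambda:=\{q:u\in B_q,\ b_q^\lambda>0\}$. Facility $u$ is \emph{$\lambda$-tight} if $b^\lambda(S_u^\lambda)=\pi_u^\lambda$.

\begin{lemma}\label{lem:dual}
The budgets can be computed in polynomial time and have the following properties.
\begin{enumerate}[label=(P\arabic*)]
\item\label{p:feasible} $0\le b_q^\lambda\le w_q$ for every $q$, and $b^\lambda(S_u^\lambda)\le\pi_u^\lambda$ for every $u$. In particular, a facility of price $0$ is $\lambda$-tight and has no supporters.
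\item\label{p:witness} If $b_q^\lambda<w_q$, then $B_q$ contains a $\lambda$-tight facility $u$ with $S_u^\lambda\subseteq\{1,\dots,q\}$.
\item\label{p:weak} $\sum_q b_q^\lambda\le\sum_u y_u\pi_u^\lambda+\sum_q w_q(1-c_q)$.
\item\label{p:lipschitz} $\sum_q|b_q^\lambda-b_q^\mu|\le(2^N-1)\,|\lambda-\mu|$ for all $\lambda,\mu$.
\end{enumerate}
\end{lemma}
\begin{proof}
Call the inner expression in~\eqref{eq:budget} the residual price of $u$. Residual prices start nonnegative, and step $q$ lowers those in $B_q$ by at most their minimum. This proves~\ref{p:feasible}. All budgets share the common denominator of $f$, $w$ and $\lambda$ and lie in $[0,\max_q w_q]$, so they have polynomial encoding length.

If $b_q^\lambda<w_q$, then step $q$ leaves some $u\in B_q$ with residual price $0$. So $u$ is $\lambda$-tight, and every later request whose ball contains $u$ gets budget $0$. This proves~\ref{p:witness}.

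For~\ref{p:weak}, we use $c_q\le y(B_q)$ and~\ref{p:feasible}:
\[
\sum_q b_q^\lambda=\sum_q b_q^\lambda c_q+\sum_q b_q^\lambda(1-c_q)
\le\sum_u y_u\,b^\lambda(S_u^\lambda)+\sum_q w_q(1-c_q)
\le\sum_u y_u\pi_u^\lambda+\sum_q w_q(1-c_q).
\]

Finally, \eqref{eq:budget} gives $|b_q^\lambda-b_q^\mu|\le|\lambda-\mu|+\sum_{s<q}|b_s^\lambda-b_s^\mu|$. By induction this is at most $2^{q-1}|\lambda-\mu|$, and~\ref{p:lipschitz} follows.
\end{proof}

\section{Rounding Algorithm}\label{sec:rounding}

We first describe the solutions that the budgets can pay for. A pair $(C,Z)$ of subsets of $F$ is \emph{$\lambda$-admissible} if the following hold.
\begin{enumerate}[label=(Q\arabic*)]
\item\label{q:free} Every facility with $\pi_u^\lambda=0$ is in $C$.
\item\label{q:dominate} Every $\lambda$-tight facility outside $C\cup Z$ has a supporter $s\in S_u^\lambda$ with $B_s\cap(C\cup Z)\ne\emptyset$.
\item\label{q:paid} There are pairwise disjoint sets $T_u\subseteq\{q:u\in B_q\}$, one for each $u\in C$, such that $\sum_{u\in C}\big(\pi_u^\lambda-b^\lambda(T_u)\big)\le1/2$.
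\end{enumerate}

\begin{lemma}\label{lem:cost}
A $\lambda$-admissible pair $(C,Z)$ with $|C|=k$ satisfies~\eqref{eq:good}.
\end{lemma}
\begin{proof}
We first show that $C\cup Z$ serves every request $q$ with $b_q^\lambda<w_q$. Let $u\in B_q$ be given by~\ref{p:witness}. If $u\in C\cup Z$, we are done. Otherwise, by~\ref{q:dominate}, $C\cup Z$ intersects $B_s$ for a supporter $s$ of $u$. Since $s\le q$ and $u\in B_s\cap B_q$, we have $B_s\subseteq A_q$, and again $q$ is served.

So every unserved request has $b_q^\lambda=w_q$. The requests in the sets $T_u$ are served, and these sets are disjoint. Hence, by~\ref{q:paid} and~\ref{p:weak},
\begin{equation}\label{eq:paid}
\sum_{u\in C}\pi_u^\lambda+\loss(C\cup Z)\le\sum_q b_q^\lambda+\frac12\le\sum_u y_u\pi_u^\lambda+\sum_q w_q(1-c_q)+\frac12.
\end{equation}
Let $\nu_u:=\pi_u^\lambda-(f_u+\lambda)\ge0$. If $\nu_u>0$ then $\pi_u^\lambda=0$, and so $u\in C$ by~\ref{q:free}. Since $y\le1$, we get $\nu(C)=\nu(F)\ge\sum_u y_u\nu_u$. Subtracting this from~\eqref{eq:paid} gives
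\[
f(C)+\lambda|C|+\loss(C\cup Z)\le\LP(f,w)+\lambda k+\frac12,
\]
and the terms with $\lambda$ cancel.
\end{proof}

Two distinct $\lambda$-tight facilities \emph{conflict} if they have a common supporter. A set $C$ is \emph{$\lambda$-stable} if it is an inclusion-wise maximal conflict-free set of $\lambda$-tight facilities. Such a set can be found greedily, and $(C,\emptyset)$ is then $\lambda$-admissible: \ref{q:free} and~\ref{q:dominate} follow from maximality, and~\ref{q:paid} holds with $T_u=S_u^\lambda$.

A \emph{walk} is a sequence of pairs $(C,Z)$, each admissible for some value of the parameter, in which $|C|$ decreases by at most one from each pair to the next. It may increase by any amount. If a walk starts with $|C|\ge k$ and ends with $|C|\le k$, then its first pair with $|C|\le k$ has $|C|=k$. It remains to construct such a walk.

\subsection{Constructing a solution with exactly $k$ centers}

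Let $\eta:=1/(2(m+2^N))$.

\begin{lemma}\label{lem:price-walk}
Let $C$ be $\lambda$-stable and let $|\mu-\lambda|\le\eta$. In polynomial time we can find a walk from $(C,\emptyset)$ to a pair $(C',\emptyset)$ with $C'$ being $\mu$-stable, in which $Z=\emptyset$ throughout.
\end{lemma}
\begin{proof}
We maintain a set $X$ whose members are marked old or new, along with pairwise disjoint sets $T_u$ for $u\in X$. An old member has $T_u=S_u^\lambda$ and a new member has $T_u=S_u^\mu$. Initially $X=C$ and all members are old.

To \emph{refill} $X$, we repeat the following while possible: take a $\mu$-tight facility $u\notin X$ such that $S_u^\mu$ is disjoint from $\bigcup_{u'\in X}T_{u'}$, and add it as a new member. We refill once at the start. Then, while there is an old member, we delete one and refill. A deleted facility may return as a new member. The walk consists of $(C,\emptyset)$ and of the pairs $(X,\emptyset)$ after each refill. It has at most $m+2$ pairs, and the size drops by at most one in each step.

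We check that $(X,\emptyset)$ is $\mu$-admissible after a refill. Every $\mu$-tight $u\notin X$ has a supporter $s\in S_u^\mu$ lying in $T_{u'}$ for some $u'\in X$, and then $u'\in B_s$. This gives~\ref{q:dominate}. It also gives~\ref{q:free}, because a facility of price $0$ is tight and has no supporters. For~\ref{q:paid}, a new member contributes $0$ to the sum. An old member has $\pi_u^\lambda=b^\lambda(T_u)$, so it contributes
\[
\pi_u^\mu-b^\mu(T_u)\le\eta+\sum_{q\in T_u}|b_q^\lambda-b_q^\mu|.
\]
By disjointness and~\ref{p:lipschitz}, the total is at most $(m+2^N)\eta=1/2$.

After the last refill all members are new, so $X$ is $\mu$-stable.
\end{proof}

\begin{lemma}\label{lem:exact}
Every weighted instance has a good $0$-candidate.
\end{lemma}
\begin{proof}
Let $\Lambda:=1+\max_u|f_u|+\sum_q w_q$. At $\lambda=-\Lambda$ all prices are $0$, and the only stable set is $F$. At $\lambda=\Lambda$ every price exceeds $\sum_q w_q$, so no facility is tight and the only stable set is $\emptyset$. Move from $-\Lambda$ to $\Lambda$ in steps of at most $\eta$, and apply Lemma~\ref{lem:price-walk} at each step. This gives a walk from $(F,\emptyset)$ to $(\emptyset,\emptyset)$. It contains a pair with $|C|=k$, which is good by Lemma~\ref{lem:cost}.
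\end{proof}

\subsection{Constructing a solution in polynomial time}

The walk above is exponentially long. Bisection finds two very close parameters whose stable sets have sizes on opposite sides of $k$, but these two sets can be unrelated. We connect them using one unpaid center.

\begin{lemma}\label{lem:fixed-walk}
Let $C$ and $C'$ be $\lambda$-stable. In polynomial time we can find a walk from $(C,\emptyset)$ to $(C',\emptyset)$ in which $|Z|\le1$ throughout.
\end{lemma}
\begin{proof}
We proceed in phases. Each starts from a $\lambda$-stable set $X$, initially $C$. If $C'\subseteq X$, then $X=C'$ by the maximality of $C'$ and we stop. Otherwise we pick $z\in C'\setminus X$.
\begin{itemize}[leftmargin=*]
\item \textbf{Step 1.} While some $u\in X$ conflicts with $z$, do the following. Delete $u$. Then, one at a time and while possible, add $\lambda$-tight facilities outside $X\cup\{z\}$ that conflict with no member of $X\cup\{z\}$. Append $(X,\{z\})$ to the walk.
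\item \textbf{Step 2.} Add $z$ to $X$ and append $(X,\emptyset)$ to the walk.
\end{itemize}
The set $X$ is always a conflict-free set of tight facilities, so~\ref{q:paid} holds with $T_u=S_u^\lambda$. Facilities of price $0$ have no conflicts and are never deleted, so~\ref{q:free} holds. Whenever a pair is appended, every tight facility outside $X\cup\{z\}$ conflicts with a member of $X\cup\{z\}$. This gives~\ref{q:dominate}, and it shows that $X$ is $\lambda$-stable after Step~2. At most one facility is deleted between consecutive pairs.

Step~1 never adds a facility that conflicts with $z$, so it has at most $m$ iterations. It never deletes a member of $C'$, since $C'$ is conflict-free and contains $z$. Hence $|X\cap C'|$ grows in every phase, and there are at most $m$ phases.
\end{proof}

\begin{lemma}\label{lem:efficient}
A good $1$-candidate can be found in polynomial time for every weighted instance.
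\end{lemma}
\begin{proof}
We maintain $\lambda<\mu$, a $\lambda$-stable set $C$ and a $\mu$-stable set $C'$ with $|C|\ge k\ge|C'|$. Initially $(\lambda,C)=(-\Lambda,F)$ and $(\mu,C')=(\Lambda,\emptyset)$. We compute any stable set at $(\lambda+\mu)/2$. It replaces the left end if it has at least $k$ members, and the right end otherwise. After $O(N+\log(m\Lambda))$ rounds we have $\mu-\lambda\le\eta$, and all numbers have polynomial encoding length.

Lemma~\ref{lem:price-walk} gives a walk from $C$ to some $\mu$-stable set, and Lemma~\ref{lem:fixed-walk} continues it to $C'$. The combined walk contains a pair whose first set has size $k$. This pair is good by Lemma~\ref{lem:cost}.
\end{proof}

\subsection{Constructing a solution that meets every range}\label{sec:ranges}

We now turn to Theorem~\ref{thm:ranges}, which uses the requests but not the weighted instances. Set
\[
\gamma:=\eps/4,\qquad K:=\lceil\gamma^{-1}\ln(1/\gamma)\rceil\ge2,\qquad \bar y:=(1-3\gamma)y.
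\]
A request $q$ is \emph{heavy} if $y(A_q)>K$, and \emph{light} otherwise. The algorithm has three steps, and the first two are independent.

\medskip\noindent\textbf{Step 1. Sampling for heavy requests.}
Put each facility $u$ in a set $C_1$ independently with probability $\gamma y_u$.

\medskip\noindent\textbf{Step 2. Iterative rounding for light requests.}
This step adapts the process of~\cite{BGH}. For $u\ne u'$, let $t(u,u')$ be the first light request whose ball contains both, or $\infty$ if there is none. Let $t(u,u):=0$. We maintain a set $U$ of undecided facilities, initially the support of $y$, and a set $C_2$, initially empty.

In each iteration, every $u\in U$ chooses numbers $\kappa(u',u)\in[0,1]$ for $u'\in U$. It scans the $u'\in U$ with $t(u,u')<\infty$ in nondecreasing order of $t(u,u')$, and makes each $\kappa(u',u)$ as large as possible subject to $\sum_{u'}\bar y_{u'}\kappa(u',u)\le1$. The other values are $0$. Note that $\kappa(u,u)=1$. Then one of the following events is chosen, with probability proportional to its rate.
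\begin{itemize}[leftmargin=*]
\item For each $u'\in U$, at rate $\bar y_{u'}$: add $u'$ to $C_2$, and remove each $u\in U$ from $U$ independently with probability $\kappa(u',u)$.
\item For each $u\in U$, at rate $1-\sum_{u'}\bar y_{u'}\kappa(u',u)$: remove $u$ from $U$.
\end{itemize}
We stop when $U=\emptyset$, which takes at most $m$ iterations.

\medskip\noindent\textbf{Step 3. Enforcing the ranges.}
Let $C_0:=C_1\cup C_2$. Group $i$ \emph{overflows} if $|C_0\cap F_i|>y(F_i)$. Discard all centers of the overflowing groups. Choose integers $k_i\in\{\lfloor y(F_i)\rfloor,\lceil y(F_i)\rceil\}$ with sum $k$, and add arbitrary facilities until each group $i$ has $k_i$ centers. This is possible because $k_i\le|F_i|$. The resulting set $C$ has size $k$, and $k_i\in[\alpha_i,\beta_i]$ because the range parameters are integers.

\medskip
We use two facts about Step~2. First, every $u\in U$ is opened at rate $\bar y_u$ and removed at total rate exactly $1$. Second, one event removes $\bar y$-mass at most $K$. To see this, suppose $u'$ is opened, and let $q$ be the last light request with $u'\in B_q$. Every removed facility lies in a light ball that contains $u'$, and hence in $A_q$. If there is no such $q$, or if nothing is opened, then only one facility is removed.

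The \emph{drift} of a quantity is the sum, over the events, of the rate times the expected change. It has the same sign as the expected change in one iteration.

\begin{lemma}\label{lem:light}
The set $C_2$ serves each light request $q$ with probability at least $(1-3\gamma)c_q$.
\end{lemma}
\begin{proof}
Let $M:=\min\{1,\bar y(U\cap B_q)\}$. Let $\Phi:=1$ if $C_2$ serves $q$, and $\Phi:=M$ otherwise. Initially $\Phi\ge(1-3\gamma)c_q$, and at the end $\Phi$ is the indicator that $q$ is served. So it suffices to show that $\Phi$ has nonnegative drift while $q$ is unserved.

Let $u\in U\cap B_q$. The facilities $u'\in U$ with $t(u,u')\le q$ lie in $A_q$, and they include all of $U\cap B_q$. They come first in the scan of $u$, so their openings remove $u$ at rate at least $M$. Thus $u$ is removed without $q$ being served at rate at most $1-M$. If $M=1$, then $\Phi$ cannot decrease. If $M<1$, such removals contribute at least $-M(1-M)$ to the drift. Openings in $B_q$ occur at rate $M$ and raise $\Phi$ by $1-M$, and any other event that serves $q$ also raises $\Phi$. So the drift is nonnegative.
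\end{proof}

\begin{lemma}\label{lem:overflow}
For $u\in F_i$, we have $\Pr[u\in C_0\text{ and group $i$ overflows}]\le2y_u\exp(-\gamma^2y(F_i)/K)$.
\end{lemma}
\begin{proof}
Let $\tau:=\gamma/K$ and $\theta:=(1-\gamma)\tau$. Since $K\ge2$,
\begin{equation}\label{eq:theta}
e^\theta-1\le\theta+\theta^2\le\tau(1-\gamma/2)\le(1-e^{-\gamma})/K.
\end{equation}
In particular, $e^\theta-1\le\tau\le1/2$. During Step~2, consider
\[
Y:=\exp\big(\theta|C_2\cap F_i|+\tau\,\bar y(U\cap F_i)\big).
\]
Suppose that an event opens $a\in\{0,1\}$ facilities of $F_i$ and removes mass $h\in[0,K]$ from $U\cap F_i$. It multiplies $Y$ by $g=e^{\theta a-\tau h}\in[1-\gamma,3/2]$. Using $(e^{\theta a}-1)(e^{-\tau h}-1)\le0$ and then convexity,
\[
g-1\le(e^{\theta a}-1)+(e^{-\tau h}-1)\le a(e^\theta-1)-h(1-e^{-\gamma})/K.
\]
Weighted by the rates, the expectations of $a$ and of $h$ both sum to $\bar y(U\cap F_i)$. By~\eqref{eq:theta}, $Y$ has nonpositive drift.

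Next, let $W:=Y\cdot\big(\one[u\in C_2]+2\bar y_u\one[u\in U]\big)$. Once $u$ has left $U$, either $W=Y$ or $W=0$ from then on. Suppose $u\in U$. The outcomes that remove $u$ have total rate $1$, so they contribute at least $-\gamma Y$ to the drift of $Y$. Hence the outcomes that keep $u$ contribute at most $\gamma Y$. As $u$ is opened at rate $\bar y_u$, the drift of $W$ is at most
\[
\tfrac32\bar y_uY-2\bar y_uY+2\gamma\bar y_uY\le0.
\]
So $Y$ and $W$ are supermartingales, and at the end of Step~2,
\[
\E\big[e^{\theta|C_2\cap F_i|}\big]\le e^{\tau\bar y(F_i)},\qquad
\E\big[\one[u\in C_2]\,e^{\theta|C_2\cap F_i|}\big]\le2\bar y_u\,e^{\tau\bar y(F_i)}.
\]
By independence and $e^\theta-1\le\tau$, the same two bounds hold for $C_1$ with $\gamma y$ in place of $\bar y$. Since $C_1$ and $C_2$ are independent,
\[
\E\big[\one[u\in C_0]\,e^{\theta|C_0\cap F_i|}\big]\le2y_u\,e^{\tau(1-2\gamma)y(F_i)}.
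\]
Markov's inequality at the threshold $e^{\theta y(F_i)}$ gives the bound $2y_ue^{-\tau\gamma y(F_i)}$.
\end{proof}

We can now prove both theorems.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Apply Lemma~\ref{lem:duality} with $e=0$ and Lemma~\ref{lem:exact} for the first statement, and with $e=1$ and Lemma~\ref{lem:efficient} for the second. In both cases $C$ has marginals $y$, and each request $q$ is served with probability at least $c_q$. Observation~\ref{obs:metric} gives (ii).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:ranges}]
Set $\alpha(\eps):=K\gamma^{-2}\ln(2(K+1)/\gamma)$. Step~3 guarantees the size and the ranges. Fix a request $q$. If it is light, let $A:=A_q$. Then $C_0$ intersects $A$ with probability at least $c_q-3\gamma$, by Lemma~\ref{lem:light}. If it is heavy, choose $A\subseteq A_q$ with $K<y(A)\le K+1$. Then $C_1$ misses $A$ with probability at most $e^{-\gamma K}\le\gamma$.

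In both cases $y(A)\le K+1$. Since $y(F_i)\ge\alpha(\eps)$ for all $i$, Lemma~\ref{lem:overflow} shows that Step~3 discards a member of $A$ with probability at most $2(K+1)\exp(-\gamma^2\alpha(\eps)/K)=\gamma$. So $C$ serves $q$ with probability at least $c_q-4\gamma=c_q-\eps$, and Observation~\ref{obs:metric} completes the proof.
\end{proof}

\section*{Conclusion}
Every fractional solution of the fair range LP is the average of solutions with exactly $k$ centers, in which each client's distance is stochastically dominated by three times its fractional distance. The factor $3$ is optimal. Two questions remain. Can the additional center be avoided in polynomial time with no loss in the probabilities? And does Theorem~\ref{thm:main} hold with all ranges met in every outcome, or more generally over the bases of any matroid?

\appendix

\section{Preliminaries}

We use the ellipsoid method in the following form.

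\begin{theorem}[{\cite[Chapter~6]{GLS}}]\label{thm:ellipsoid}
Let $\sQ\subseteq\mathbb{R}^n$ be a polyhedron defined by rational inequalities, each of encoding length at most $L$. Suppose that an oracle, given a rational point, either confirms that it lies in $\sQ$ or returns a defining inequality that it violates. Then a deterministic algorithm that knows only $n$, $L$ and the oracle's answers decides whether $\sQ$ is empty, in oracle-polynomial time in $n$ and $L$.
\end{theorem}

\section{Omitted Proofs of Section~\ref{sec:description}}\label{sec:omitted}

\begin{proof}[Proof of Lemma~\ref{lem:duality}]
For a family $\sC$ of $e$-candidates, define the rational polyhedron
\[
\sQ(\sC):=\big\{(f,w)\in\mathbb{R}^F\times\mathbb{R}_{\ge0}^N:\ f(C)+\loss(C\cup Z)\ge\LP(f,w)+1\quad\forall(C,Z)\in\sC\big\}.
\]
We claim that if $\sQ(\sC)$ is empty, then a distribution as in the lemma exists with support in $\sC$. Represent a candidate by the vector $(\one_C,a)$, where $a_q\in\{0,1\}$ indicates that $C\cup Z$ does not serve $q$. If there is no such distribution, then the convex hull of these vectors is disjoint from $H:=\{(y,a):a_q\le1-c_q\ \forall q\}$. The hull is compact and $H$ is closed and convex. So for some linear function $(f,w)$, the minimum over the hull strictly exceeds the supremum over $H$. This supremum is finite, so $w\ge0$, and the supremum equals $\LP(f,w)$. After scaling, $(f,w)\in\sQ(\sC)$, a contradiction.

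Let $\sC_{\mathrm{all}}$ be the family of all $e$-candidates. By assumption $\sQ(\sC_{\mathrm{all}})$ has no rational point, so it is empty. This proves the first statement.

An algorithm that finds good candidates, together with a check of $w\ge0$, is a separation oracle for $\sQ(\sC_{\mathrm{all}})$. Run the algorithm of Theorem~\ref{thm:ellipsoid} with this oracle, and let $\sC$ consist of the polynomially many candidates it returns. Every answer is also a valid answer for $\sQ(\sC)$, so the same run shows that $\sQ(\sC)$ is empty. We then find the distribution by solving an LP with one variable for each member of $\sC$.
\end{proof}

\section{Tightness and Proofs of the Corollaries}\label{sec:corollaries}

\begin{observation}\label{obs:tight}
The factor $3$ cannot be lowered in either statement of Theorem~\ref{thm:main}, or in Theorem~\ref{thm:ranges} for any $\eps<1/4$.
\end{observation}
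\begin{proof}
Take one group of $2k$ facilities with range $[k,k]$, and one client for each pair of facilities. Use the shortest path metric of the incidence graph. A client is at distance $1$ from its two facilities and at distance $3$ from all others. For $y\equiv1/2$ we have $c_y(v,1)=1$ for all $v$. Any set of at most $k+1$ centers leaves at least $\binom{k-1}{2}$ of the $\binom{2k}{2}$ clients at distance $3$. This fraction is positive for $k\ge3$ and tends to $1/4$. By averaging, under any distribution some client is at distance $3$ with at least this probability.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:costs}]
Let $X_v$ take the value $d(v,u)$ with probability $x_{vu}$. For all $r\ge0$ we have $\Pr[X_v\le r]\le c_y(v,r)\le\Pr[d(v,C)/3\le r]$. So $X_v$ stochastically dominates $d(v,C)/3$, which gives the claim.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:chance}]
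Find a rational $y$ as in the statement by linear programming, and apply Theorem~\ref{thm:main} with a single group. This gives the first two claims. For the last one, suppose first that $k\le1/\eps$. There are at most $m^{1/\eps}$ sets of size $k$, so the distribution of the first claim can be found by an explicit LP. If $k>1/\eps$, apply the algorithm of Theorem~\ref{thm:main} to $(1-1/k)y$, whose total mass is $k-1$. It opens at most $k$ centers, which we complete to $k$ arbitrarily, and it serves $v$ within $3r_v$ with probability at least $(1-1/k)p_v$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:priority}]
For a value $\rho$, the natural LP asks for $y\in[0,1]^F$ with $y(F)=k$ and $\sum_v c_y(v,\rho r_v)\ge t$. Let $\rho$ be the least of the values $d(v,u)/r_v$ for which it is feasible, so $\rho\le\rho^*$. The distribution of Theorem~\ref{thm:main} serves at least $t$ clients within $3\rho r_v$ in expectation, and hence some outcome does. Thus $\rho^*\le3\rho$. The instance of Observation~\ref{obs:tight}, with unit radii and $t=|D|$, attains this bound. For (a), take the best outcome of each of the two polynomial time distributions in Corollary~\ref{cor:chance}, with radii $\rho r_v$ and $p_v=c_y(v,\rho r_v)$.

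For (b), if all $\alpha_i\ge\alpha(\eps)$, add the range constraints to the LP and apply Theorem~\ref{thm:ranges}. If $\ell$ is constant, enumerate the integers $k_i\in[\alpha_i,\beta_i]$ with sum $k$, and enumerate the centers in every group with $k_i<\alpha(\eps)$. There are polynomially many guesses. For a guess and a value $\rho$, remove the $t_0$ clients that the guessed centers serve within $\rho r_v$. Write the LP for the remaining clients and groups, with ranges $[k_i,k_i]$ and target $t-t_0$. Take the least $\rho$ for which some guess is feasible. The guess that agrees with an optimal solution shows that $\rho\le\rho^*$. If any group remains, round the LP solution by Theorem~\ref{thm:ranges}. Together with the guessed centers, this gives $k$ centers that meet all ranges and serve at least $t-\eps|D|$ clients within $3\rho r_v$ in expectation.
\end{proof}

\end{document}
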